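\documentclass[11pt]{amsart}

\usepackage{amsthm,amsmath,amssymb,tikz}
\usepackage[margin=3.25cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bi}{\leftrightarrow}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PD}{\mathit{PD}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\sib}{sib}
\DeclareMathOperator{\ns}{ns}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\num}{num}
\DeclareMathOperator{\den}{den}
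\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\numberwithin{figure}{section}

\title[Nesting Depth of Covariance Determinants]{The Nesting Depth of
Covariance Determinants in Globally Identifiable Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Covariance matrix, graphical model, nested determinant, Tian
decomposition, Verma constraint}

\begin{document}

\begin{abstract}
Many constraints in Gaussian mixed graph models are determinants whose entries
are again determinants. Drton, Robeva and Weihs showed that one level of such
nesting describes the model of a globally identifiable graph if all vertices
but the last are ancestral. We determine how far this result extends. Consider
globally identifiable graphs with $p$ vertices, at most $m<p/2$ of them
non-ancestral, and allow determinants of order at most $p$. We show that the
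worst-case number of levels needed to describe the model is
$(1+o(1))\,m/\log_2p+O(1)$. So a bounded number of levels suffices for
$O(\log p)$ non-ancestral vertices, and in general for no more. The lower bound
comes from a graph on $2m+1$ vertices whose vanishing ideal is generated by one
Verma-type constraint of degree at least $2^{m-1}$. We also prove a
quantitative form of the same authors' conjecture on Tian's decomposition. In
any acyclic mixed graph, a trek separation found after $k$ rounds of
decomposition is expressed by $k$ levels of determinants of order at most $3p$.
For every $k$ there are graphs for which $k-1$ such levels yield no nonzero
constraint.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $G$ be an acyclic mixed graph with vertex set $V=[p]=\{1,\dots,p\}$. The
graph specifies a system of linear equations
\[
  X_i=\sum_{j\to i}\lambda_{ji}X_j+\epsilon_i,\qquad i\in V,
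\]
with jointly Gaussian errors, where $\epsilon_i$ and $\epsilon_j$ may be
correlated only if $i\bi j$. Let $\cM(G)$ be the set of covariance matrices
$\Sigma=(\sigma_{ij})$ that arise in this way. To test the model, or to compare
it with another one, we would like to describe $\cM(G)$ by polynomial equations
of a simple form.

Minors of $\Sigma$ are the first candidates. They suffice when $G$ has no
bidirected edges, and trek separation \cite{STD} tells us which of them vanish
in general. Drton, Robeva and Weihs \cite{DRW} discovered that many of the
remaining constraints are determinants of matrices of minors.

\begin{example}
The Verma graph has the edges $1\to2\to3\to4$, $1\to3$ and $2\bi4$. As shown in
\cite{DRW}, its model is given by the equation
\[
  \begin{vmatrix}
    |\Sigma_{123,123}| & |\Sigma_{123,124}|\\ \sigma_{13}&\sigma_{14}
  \end{vmatrix}=0 .
\]
\end{example}

The example is a case of \cite[Theorem 3.7]{DRW}. Call $G$ \emph{globally
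identifiable} if its parametrization is injective, and call a vertex
\emph{ancestral} if no bidirected edge joins it to one of its ancestors. The
theorem says that determinants of minors describe $\cM(G)$ when $G$ is globally
identifiable and only the last vertex in a topological order may fail to be
ancestral. For other graphs, \cite[Section 7]{DRW} proposes to iterate. Minors
have \emph{depth} $0$, and a determinant whose entries have depth at most $d$
has depth at most $d+1$. The rows and columns of each matrix are meant to
correspond to vertices, which limits its order to $p$. We allow any bound
$w\ge p$ on the order and call it the \emph{width}. We count $0$ and $1$ among
the minors and permit changes of sign.

This paper asks what depth is needed once more vertices are non-ancestral. The
following graphs turn out to be asymptotically the worst for their number of
such vertices.

\begin{figure}[t]
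\centering
\begin{tikzpicture}[every node/.style={circle,draw,thick,inner sep=1pt,
    minimum size=7mm},every path/.style={thick}]
  \node (a1) at (0,1.7) {$a_1$};
  \node (a2) at (2.2,1.7) {$a_2$};
  \node (a3) at (4.4,1.7) {$a_3$};
  \node (c1) at (0,0) {$c_1$};
  \node (c2) at (2.2,0) {$c_2$};
  \node (c3) at (4.4,0) {$c_3$};
  \node (p) at (6.6,0) {$p$};
  \foreach \x/\y in {a1/c1,a2/c1,a2/c2,a3/c1,a3/c2,a3/c3,c1/c2,c2/c3,c3/p}
    \draw[-latex] (\x) -- (\y);
  \draw[-latex] (c1) to[bend right=25] (c3);
  \draw[-latex] (c2) to[bend right=25] (p);
  \draw[-latex] (c1) to[bend right=35] (p);
\end{tikzpicture}
\caption{The directed edges in Example~\ref{ex:stairs} for $m=3$. Every other
pair of vertices except $\{a_3,p\}$ is joined by a bidirected edge.}
\label{fig:stairs}
\end{figure}

\begin{example}\label{ex:stairs}
For $m\ge2$, take vertices $a_1,\dots,a_m$, $c_1,\dots,c_m$ and a last vertex
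$p=2m+1$. Draw $a_j\to c_n$ for $j\ge n$, draw $c_n\to c_{n'}$ for $n<n'$, and
draw $c_n\to p$ for all $n$. Join all remaining pairs except $\{a_m,p\}$ by
bidirected edges; see Figure~\ref{fig:stairs}. This graph is globally
identifiable and has $m$ non-ancestral vertices. We will see that its model is
a hypersurface of degree at least $2^{m-1}$.
\end{example}

A determinant of depth $d$ and width $w$ has degree at most $pw^d$, so the
example needs depth at least $m/\log_2w-2$. Our first main result is that this
is the true rate. For $m<p/2$, the largest depth needed by a globally
identifiable graph with $p$ vertices, at most $m$ of them non-ancestral, is
\[
  (1+o(1))\,\frac{m}{\log_2 w}+O(1)\qquad\text{as } w\to\infty
\]
(Corollary~\ref{cor:rate}). The upper bound holds for all $m$. It gives an
exact description of the model in the positive definite cone, without
exceptional points.

Our second main result concerns Tian's decomposition \cite{TP,Tian}, which
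exposes constraints by passing to subgraphs. Conjecture 7.2 of \cite{DRW}
predicts that trek separations in these subgraphs can be expressed by
recursively nested determinants. We prove this for the notion of nesting just
described: $k$ rounds of decomposition and marginalization cost at most $k$
levels of width $3p$ (Theorem~\ref{thm:tian}). The number $k$ cannot be lowered
(Theorem~\ref{thm:rounds}). It follows that each additional level of width $p$
describes new models (Corollary~\ref{cor:strict}).

The closest later work is that of van Ommen and Drton \cite{vOD}. For half-trek
identifiable graphs they unroll the identification of the parameters into a
single large determinant with entries $\sigma_{ij}$ and $0$. We use a version
of their construction in Lemma~\ref{lem:unroll}. Van Ommen \cite{vO} evaluates
these determinants by a division-free recursion and points out that their
degrees can be exponential. However, they may contain spurious factors, and
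they may vanish at positive definite matrices outside the model
\cite{vOD,vO}. Their degree is therefore not a lower bound for the degree of
the model. Repeated rounds of decomposition have also been studied in
nonparametric identification. Schulman and Srivastava \cite{SS} use them to
construct ill-conditioned problems, and Lodato, Hiranandani and Iyer \cite{LHI}
bound the nesting of sums and quotients in the output of the identification
algorithm. Bounding depth by means of degree is a classical device
\cite{Kung}. We know of no earlier result showing that covariance determinants
must be nested to unbounded depth.

Section~\ref{sec:background} fixes notation and recalls the results we use. The
two upper bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:tian}.
Section~\ref{sec:lower} derives both lower bounds from one family of graphs,
and Section~\ref{sec:discussion} lists open problems. Two lemmas are proved in
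the appendices.

\section{Background}
\label{sec:background}

Logarithms are to base $2$. The unit vectors of $\RR^V$ are denoted $e_i$. For
$A\subseteq V$ we regard $\RR^A$ as a coordinate subspace of $\RR^V$, and
$\PD_A$ is the cone of positive definite $A\times A$ matrices.

\subsection{Models and global identifiability}

All graphs are acyclic, and $V=[p]$ is ordered so that $j\to i$ implies $j<i$.
Write $\pa(i)=\{j:j\to i\}$ and $\sib(i)=\{j:j\bi i\}$ for the parents and
siblings of $i$, and put
\[
  \fa(i)=\pa(i)\cup\{i\},\qquad \ns(i)=[i-1]\setminus\sib(i).
\]
The model $\cM(G)$ consists of the matrices
\[
  \phi_G(\Lambda,\Omega)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1},
\]
where $\Lambda$ is supported on the directed edges and $\Omega\in\PD_V$ is
supported on the diagonal and the bidirected edges. Its vanishing ideal is
$\cI(G)\subseteq\RR[\Sigma]$.

Given $\Sigma\in\PD_V$, call $v_1,\dots,v_n$ a \emph{frame} if, for each
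$i\le n$, the vector $v_i$ lies in $\RR^{\fa(i)}$, has nonzero $i$th
coordinate, and satisfies
\[
  v_r^T\Sigma v_i=0\qquad\text{for all }r\in\ns(i).
\]
Up to scaling, these are the conditions on the columns of $I-\Lambda$. Thus
$\Sigma\in\cM(G)$ if and only if there is a frame of length $p$.

Suppose that $i$ is ancestral and $c\in\pa(i)$. Then $e_c$ is a linear
combination of frame vectors $v_r$ at ancestors $r$ of $i$, and all these $r$
lie in $\ns(i)$. Hence
\begin{equation}\label{eq:ancestral}
  (\Sigma v_i)_{\pa(i)}=0\qquad\text{if $i$ is ancestral}.
\end{equation}
In other words, the coefficients $\lambda_{ci}$ are then those of the
regression of $X_i$ on its parents.

\begin{theorem}[{\cite[Theorem 2 and Lemma 2]{DFS}}]\label{thm:DFS}
The map $\phi_G$ is injective if and only if no induced subgraph with at least
two vertices has a connected bidirected part and a directed part with a unique
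sink. In this case, for every $\Sigma\in\PD_V$ and every frame
$v_1,\dots,v_{i-1}$, the matrix
\[
  \big((v_r^T\Sigma)_c\big)_{r\in\ns(i),\,c\in\pa(i)}
\]
has full column rank.
\end{theorem}

In \cite{DFS} this matrix appears, with rescaled rows, as a submatrix of
$\Omega(I-\Lambda)^{-1}$. Globally identifiable graphs are also called
\emph{arid} \cite{SER}. They satisfy $\pa(i)\subseteq\ns(i)$.

\subsection{Recursively nested determinants}

\begin{definition}\label{def:nested}
Let $w\ge p\ge2$. The set $\cN_{0,w}$ consists of $0$, $\pm1$ and the signed
minors $\pm|\Sigma_{A,B}|$. The set $\cN_{d+1,w}$ consists of the determinants
of matrices of order at most $w$ with entries in $\cN_{d,w}$. We write
$\dep_w(G)$ for the least $d$ such that $\cM(G)$ is the common zero set in
$\PD_V$ of a subset of $\cN_{d,w}$.
\end{definition}

The sets $\cN_{d,w}$ increase with $d$ and are closed under change of sign.
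Their elements are said to have depth at most $d$. By induction,
\begin{equation}\label{eq:degree}
  \deg g\le pw^d\qquad\text{for all }g\in\cN_{d,w}.
\end{equation}

\subsection{Tian's decomposition}
\label{sec:reductions}

Let $S\in\PD_A$. Applying the Gram--Schmidt process to the $e_i$, $i\in A$, in
increasing order gives $S$-orthogonal vectors
$u_i\in e_i+\RR^{A\cap[i-1]}$. We call them the \emph{innovations} of $S$. With
$d_i=u_i^TSu_i$ we have
\begin{equation}\label{eq:inverse}
  S^{-1}=\sum_{i\in A}u_iu_i^T/d_i .
\end{equation}
For $F\subseteq A$, let $\tau_F(S)\in\PD_A$ be the matrix obtained by replacing
$(u_i,d_i)$ with $(e_i,1)$ for all $i\in F$. We say that the vertices in $F$
are \emph{fixed}.

\begin{definition}\label{def:reduction}
A \emph{$k$-round reduction} of $G=G^{(0)}$ is given by sets
\[
  V=A_0\supseteq A_1\supseteq\dots\supseteq A_k\supseteq
  F_k\supseteq\dots\supseteq F_1\supseteq F_0=\emptyset
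\]
with the following properties for $j=1,\dots,k$. In $G^{(j-1)}$, the set $A_j$
contains the parents of its elements, and no bidirected edge joins $F_j$ to
$A_j\setminus F_j$. Here $G^{(j)}$ is obtained by restricting $G^{(j-1)}$ to
$A_j$ and deleting every edge with an arrowhead in $F_j$. For
$\Sigma=\Sigma^{(0)}\in\PD_V$ we put
\[
  \Sigma^{(j)}=\tau_{F_j}\big(\Sigma^{(j-1)}_{A_j,A_j}\big).
\]
\end{definition}

Up to isolated vertices, Tian's subgraphs are obtained by taking
$A_j\setminus F_j$ to be a connected component of the bidirected part on $A_j$;
see \cite{Drton}. The requirement $F_{j-1}\subseteq F_j$ loses nothing. A fixed
vertex has no parents or siblings, so fixing it again has no effect, and
retaining it adds at most an isolated vertex.

The next lemma is due to Tian \cite{Tian}. We include a proof in our notation.

\begin{lemma}\label{lem:tian}
If $\Sigma=\phi_G(\Lambda,\Omega)$, then $\Sigma^{(k)}\in\cM(G^{(k)})$, and
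each remaining directed edge keeps its coefficient.
\end{lemma}

\begin{proof}
It suffices to treat one round, with sets $A$ and $F$. Restricting to $A$
leaves the equations for $X_i$, $i\in A$, unchanged. Let $v_i$, $i\in A$, be
the corresponding columns of $I-\Lambda$. They are unit triangular, so the
Gram--Schmidt process turns them into the innovations $u_i$ of $\Sigma_{A,A}$.
Every $v_i$ with $i\in F$ is orthogonal to every $v_r$ with $r\notin F$.
Therefore the $v_r$ and the $u_r$, for $r\in A\setminus F$, span the same space
$U$. The form $\tau_F(\Sigma_{A,A})$ agrees with $\Sigma$ on $U$, and it makes
the $e_i$, $i\in F$, orthonormal and orthogonal to $U$. These $e_i$, together
with the $v_r$ for $r\in A\setminus F$, are a frame for the new graph.
\end{proof}

\section{Describing a model with few levels}
\label{sec:upper}

Solving for one non-ancestral vertex at a time by Cramer's rule spends at least
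one level on each of them. We now show how to treat about $\log w$ such
vertices in a single level.

\begin{theorem}\label{thm:upper}
Let $w\ge p\ge2$, and let $s$ be the largest integer with $s^22^{s-1}\le w$. If
$G$ is globally identifiable and has $p$ vertices, at most $m$ of them
non-ancestral, then
\[
  \dep_w(G)\le \frac ms+\frac{7m}{s^2}+12 .
\]
\end{theorem}

For an $n\times(n+1)$ matrix $M$, define the vector $\kappa(M)$ of signed
maximal minors by
\[
  \kappa(M)^Tx=\det\begin{pmatrix}M\\x^T\end{pmatrix},\qquad x\in\RR^{n+1}.
\]
It lies in the kernel of $M$ and is nonzero exactly when $M$ has full row rank.
For $n=0$ it is the vector $(1)$. The following identity is a form of the
expansion step in \cite[Theorem 1]{vOD}. It is proved in
Appendix~\ref{app:unroll}.

\begin{lemma}\label{lem:unroll}
For $r=1,\dots,t$, let $M_r$ have size $n_r\times(n_r+1)$ and let $Z_r$ have
size $(n_r+1)\times(t+1)$. Form
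\[
  M=\begin{pmatrix}
      Z_1&M_1^T&&\\ \vdots&&\ddots&\\ Z_t&&&M_t^T
    \end{pmatrix},
  \qquad
  M'=\begin{pmatrix}\kappa(M_1)^TZ_1\\\vdots\\\kappa(M_t)^TZ_t\end{pmatrix}.
\]
Then $M$ has size $n\times(n+1)$ with $n=t+\sum_rn_r$. The first $t+1$
coordinates of $\kappa(M)$ form the vector $\pm\kappa(M')$, where the sign
depends only on the sizes.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We construct polynomial vectors $z_i$ that play the role of a frame. We then
show that their orthogonality relations describe the model, and finally bound
their depth.

\smallskip\noindent\emph{Construction.}
List the non-ancestral vertices in increasing order. Cut the list into
\emph{groups} of $s$ consecutive vertices, and collect $s$ consecutive groups
into a \emph{block}. The last group and the last block may be smaller. There
are at most $\lceil m/s\rceil$ groups and $\lceil m/s^2\rceil$ blocks.

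A \emph{pivot choice} specifies two sets for each non-ancestral vertex $i$. The
first is a set $Y_i\subseteq\ns(i)$ with $|Y_i|=|\pa(i)|$. Let $Y_i'$ be its
intersection with the block of $i$, let $Y_i''=Y_i\setminus Y_i'$, and let
$t_i=|Y_i'|\le s^2-1$. The second is a set $\Pi_i\subseteq\fa(i)$ with
$|\Pi_i|=|Y_i''|$. Such sets exist because $\pa(i)\subseteq\ns(i)$.

Given a pivot choice, define vectors $z_i$ supported on $\fa(i)$ recursively.
If $i$ is ancestral, let $z_i=\kappa(\Sigma_{\pa(i),\fa(i)})$. Otherwise let
\[
  D_i=\big((z_r^T\Sigma)_c\big)_{r\in Y_i,\,c\in\fa(i)},
\]
and let $O_i$ consist of the rows of $D_i$ indexed by $Y_i''$. For each
$c\in\fa(i)\setminus\Pi_i$, apply $\kappa$ to the columns $\Pi_i\cup\{c\}$ of
$O_i$ and extend the result by zeros. The vectors obtained are the columns of a
$p\times(t_i+1)$ matrix $B_i$, and they lie in $\ker O_i$. Finally put
\begin{equation}\label{eq:zeta}
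  W_{ri}=B_r^T\Sigma B_i\quad(r\in Y_i'),\qquad
  \zeta_i=\kappa\big((\zeta_r^TW_{ri})_{r\in Y_i'}\big),\qquad
  z_i=B_i\zeta_i .
\end{equation}
The rows in the middle expression equal $z_r^T\Sigma B_i$, so
$z_i\in\ker D_i$. Note that $z_i$ depends only on the choices at vertices up to
$i$. Let $\mathcal F$ be the set of polynomials $z_r^T\Sigma z_i$ for $i\in V$,
$r\in\ns(i)$ and all pivot choices.

\smallskip\noindent\emph{The set $\mathcal F$ vanishes on the model.}
Let $\Sigma\in\cM(G)$ have the frame $v_1,\dots,v_p$. It suffices to show that
each $z_i$, evaluated at $\Sigma$, is a multiple of $v_i$. For ancestral $i$
this follows from \eqref{eq:ancestral}, since $\Sigma_{\pa(i),\pa(i)}$ is
invertible.

Let $i$ be non-ancestral and assume that $z_i\ne0$. Then $B_i\neq0$, so the
rows of $O_i$ are independent. Also $\zeta_i\ne0$, so the other rows of $D_i$
remain independent when restricted to $\ker O_i$. Hence $D_i$ has full row
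rank, and its kernel is a line. This line contains $z_i$. It also contains
$v_i$, because by induction each $z_r$ with $r\in Y_i$ is a multiple of $v_r$.

\smallskip\noindent\emph{The set $\mathcal F$ has no other positive definite
zeros.}
Let $\Sigma\in\PD_V$ be a zero of $\mathcal F$. Suppose that the choices at the
vertices before $i$ have been made so that $z_1,\dots,z_{i-1}$ is a frame. We
arrange that $z_i$ has nonzero $i$th coordinate. The equations in $\mathcal F$
then say that $z_1,\dots,z_i$ is a frame, and induction gives
$\Sigma\in\cM(G)$.

If $i$ is ancestral, the coordinate is $|\Sigma_{\pa(i),\pa(i)}|>0$. Otherwise,
Theorem~\ref{thm:DFS} lets us choose $Y_i$ so that the columns $\pa(i)$ of
$D_i$ form an invertible matrix. Then $O_i$ has full row rank, and we choose
$\Pi_i$ to index a nonzero maximal minor. The columns of $B_i$ are now a basis
of $\ker O_i$. The other rows of $D_i$ are independent on this kernel, so
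$\zeta_i\ne0$ and $z_i\neq0$. By the choice of $Y_i$, a nonzero vector in
$\ker D_i$ has nonzero $i$th coordinate.

\smallskip\noindent\emph{Depth.}
The identities
\[
  x^Ty=\det\begin{pmatrix}I&y\\-x^T&0\end{pmatrix},\qquad
  \alpha+\beta=\det\begin{pmatrix}\alpha&-\beta\\1&1\end{pmatrix}
\]
show that a matrix product with inner dimension at most $p$ costs at most two
levels: split each inner product into two of length less than $p$.

Consider one block, and suppose that the entries of $z_r$ have depth at most
$d$ whenever $r$ is ancestral or lies in an earlier block. For the first block
we may take $d=0$. Within the block, the entries of $O_i$, $B_i$ and $W_{ri}$
then have depth at most $d+2$, $d+3$ and $d+7$, respectively. We claim:
\begin{quote}
If $i$ lies in the $g$th group of the block and the entries of $x$ have depth
at most $d+7$, then $\zeta_i^Tx$ has depth at most $d+7+g$.
\end{quote}

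Assume the claim for the earlier groups. Going through the $g$th group in
order, we build matrices $M_i$ of size $n_i\times(n_i+1)$, with entries of
depth at most $d+6+g$, such that $\kappa(M_i)$ begins with $\pm\zeta_i$. To
obtain $M_i$, apply Lemma~\ref{lem:unroll} with one block row for each
$r\in Y_i'$, as follows.
\begin{itemize}
\item If $r$ lies in an earlier group, use the empty $0\times1$ matrix and the
single row $Z_r=\zeta_r^TW_{ri}$. Its entries have depth at most $d+6+g$ by
the claim.
\item If $r$ lies in the same group, use $M_r$, and let $Z_r$ be $W_{ri}$
followed by zero rows.
\end{itemize}
By \eqref{eq:zeta}, the resulting matrix has the required property. Moreover,
$n_i$ is at most $s^2-1$ plus the sum of the $n_r$ over the preceding vertices
of the group. It follows that $n_i\le(s^2-1)2^{b-1}$ for the $b$th vertex. Up
to sign, $\zeta_i^Tx$ is the determinant of $M_i$ with the row $(x^T,0)$
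appended. This matrix has order $n_i+1\le s^22^{s-1}\le w$, which proves the
claim.

Taking $x$ to be a row of $B_i$ gives the entries of $z_i$. So we spend seven
levels per block, one per group, and four more to form $z_r^T\Sigma z_i$. The
total is at most $7\lceil m/s^2\rceil+\lceil m/s\rceil+4$.
\end{proof}

\section{Tian's decomposition and nested determinants}
\label{sec:tian}

By Lemma~\ref{lem:tian} and \cite{STD}, a trek separation in $G^{(k)}$ forces
certain minors of $\Sigma^{(k)}$ to vanish for all $\Sigma\in\cM(G)$. These
minors are rational functions of $\Sigma$. The next theorem clears their
denominators without changing their positive definite zeros. It does not assume
identifiability.

\begin{theorem}\label{thm:tian}
Consider a $k$-round reduction, $k\ge1$, of an acyclic mixed graph $G$ on
$p\ge2$ vertices. Every minor of $\Sigma^{(k)}$ can be written on $\PD_V$ as
$g/h$, where $g,h\in\cN_{k,3p}$ and $h$ has no zero in $\PD_V$. In particular,
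the rank constraint given by a trek separation in $G^{(k)}$ is equivalent on
$\PD_V$ to the vanishing of a subset of $\cN_{k,3p}\cap\cI(G)$.
\end{theorem}

The idea is to keep the original inner product $\Sigma$ throughout and to
record each fixed vertex as a linear condition. For
$i\in F_j\setminus F_{j-1}$, let $y_i$ be the innovation of
$\Sigma^{(j-1)}_{A_j,A_j}$ at $i$. Define
\begin{align*}
  U_j'&=\{x\in\RR^{A_j}: y_i^T\Sigma x=0\text{ for all }i\in F_{j-1}\},\\
  U_j&=\{x\in\RR^{A_j}: y_i^T\Sigma x=0\text{ for all }i\in F_j\}.
\end{align*}

\begin{lemma}\label{lem:subspace}
The innovations of $\Sigma^{(j-1)}_{A_j,A_j}$ at the vertices outside $F_{j-1}$
form a basis of $U_j'$, and this matrix agrees with $\Sigma$ as a form on
$U_j'$. The innovations of $\Sigma^{(j)}$ at the vertices outside $F_j$ form a
basis of $U_j$, and $\Sigma^{(j)}$ agrees with $\Sigma$ on $U_j$.
\end{lemma}

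\begin{proof}
The second statement is trivial for $j=0$. Assume it for $j-1$. Then $U_{j-1}$
is the $\Sigma^{(j-1)}$-orthogonal complement of $\RR^{F_{j-1}}$. For
$i\in F_{j-1}$, the vector $e_i$ is $\Sigma^{(j-1)}$-orthogonal to all earlier
unit vectors, so it remains an innovation after restriction to $A_j$. The other
innovations of the restriction therefore span $U_{j-1}\cap\RR^{A_j}=U_j'$. This
gives the first statement for $j$, and it shows that these innovations are
$\Sigma$-orthogonal. Removing the $y_i$ with $i\in F_j\setminus F_{j-1}$ from
them leaves a basis of $U_j$. The map $\tau_{F_j}$ preserves the vectors of
this basis and their inner products.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tian}]
We construct a $V\times F_k$ matrix $L$ of polynomials with two properties. Its
column $i$ is a nonzero multiple of $\Sigma y_i$ at every $\Sigma\in\PD_V$, and
its columns indexed by $F_j$ have entries in $\cN_{j-1,3p}$. For sets
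$E\subseteq R$ we write
\[
  H(R,E)=\begin{pmatrix}\Sigma_{R,R}&L_{R,E}\\L_{R,E}^T&0\end{pmatrix}.
\]
Since $\Sigma_{R,R}$ is positive definite, this matrix is invertible whenever
$L_{R,E}$ has full column rank.

Suppose that the columns indexed by $F_{j-1}$ are known. Let
$i\in F_j\setminus F_{j-1}$, and put $R=A_j\cap[i-1]$ and
$E=F_{j-1}\cap[i-1]$. All our matrix operations commute with restriction to an
initial segment of $V$, so Lemma~\ref{lem:subspace} applies to such segments.
On the segment $[i-1]$ it shows that $\ker L_{R,E}^T$ has dimension $|R|-|E|$.
Hence $H(R,E)$ is invertible. On the segment $[i]$ it shows that $y_i$ is the
unique vector in $e_i+\RR^R$ that is annihilated by $L_{V,E}^T$ and is
$\Sigma$-orthogonal to $\ker L_{R,E}^T$. Now solve
\[
  H(R,E)\begin{pmatrix}x\\\eta\end{pmatrix}
  =\begin{pmatrix}\Sigma_{R,i}\\L_{i,E}^T\end{pmatrix}.
\]
The two block equations say that $(\Sigma(e_i-x))_R=L_{R,E}\,\eta$ and
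$L_{V,E}^T(e_i-x)=0$. Thus $y_i=e_i-x$. For $c\in V$, define
\[
  L_{ci}=\det\begin{pmatrix}
    \Sigma_{R,R}&L_{R,E}&\Sigma_{R,i}\\
    L_{R,E}^T&0&L_{i,E}^T\\
    \Sigma_{c,R}&0&\sigma_{ci}
  \end{pmatrix}
  =|H(R,E)|\cdot(\Sigma y_i)_c ,
\]
where the equality is the Schur complement formula. For $j=1$ the set $E$ is
empty and $L_{ci}\in\cN_{0,3p}$. For $j\ge2$ the matrix has order less than
$2p$ and entries in $\cN_{j-2,3p}$. This completes the construction of $L$.

Put $A=A_k$, $F=F_k$ and $H=H(A,F)$. The kernel of $L_{A,F}^T$ is $U_k$, which
has dimension $|A|-|F|$, so $H$ is invertible. Let $P$ be the upper left
$A\times A$ block of $H^{-1}$. For $b\in\RR^A$, the vector $Pb$ lies in $U_k$
and satisfies $u^T\Sigma Pb=u^Tb$ for all $u\in U_k$. By
Lemma~\ref{lem:subspace}, it follows that
$P=\sum_{i\in A\setminus F}u_iu_i^T/d_i$, where the $u_i$ and $d_i$ belong to
$\Sigma^{(k)}$. Therefore \eqref{eq:inverse} gives
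\[
  K:=(\Sigma^{(k)})^{-1}=P+\Delta,\qquad \Delta=\sum_{i\in F}e_ie_i^T .
\]
For $C\subseteq A$, let $J_C$ consist of the columns of the identity matrix of
order $|A|+|F|$ that correspond to $C$ in the first block. If $|C|=|D|$, then
\[
  g_{C,D}:=\det\begin{pmatrix}H&-J_D\\J_C^T&\Delta_{C,D}\end{pmatrix}
  =|H|\cdot|K_{C,D}| .
\]
The matrix has order at most $3p$, so $g_{C,D}\in\cN_{k,3p}$. Jacobi's formula
for the minors of an inverse gives
\[
  |\Sigma^{(k)}_{C,D}|=\pm\,g_{A\setminus D,\,A\setminus C}\,/\,g_{A,A},
\]
and $g_{A,A}=|H|\,|K|$ has no zero in $\PD_V$.
\end{proof}

\section{Constraints of high degree}
\label{sec:lower}

The determinants constructed so far may have many superfluous factors. To show
that they cannot be replaced by much shallower ones, we bound the degree of an
irreducible constraint from below. We do so by restricting it to a family of
covariance matrices on which it becomes a branched continued fraction.

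\subsection{Graphs from words}
\label{sec:words}

Let $k\ge1$, and let $\pi=(\pi_1,\dots,\pi_N)$ be a word with letters in
$\{1,\dots,k+1\}$. The graph $G_\pi$ has $p=k+N+2$ vertices, named in order
\[
  a_1,\dots,a_{k+1},\ c_1,\dots,c_N,\ p .
\]
Its edges are
\begin{align*}
  a_j&\to c_n\ \ (j\ge\pi_n), & c_n&\to c_{n'}\ \ (n<n'), &
  c_n&\to p\ \ (\text{all }n),\\
  a_j&\bi c_n\ \ (j<\pi_n), & a_j&\bi a_{j'}\ \ (j\ne j'), &
  a_j&\bi p\ \ (j\le k).
\end{align*}
The only non-adjacent pair is $\{a_{k+1},p\}$. Let $G_\pi^+$ be the graph with
the additional edge $a_{k+1}\to p$. The sets
\[
  A_j=V\setminus\{a_1,\dots,a_{j-1}\},\qquad F_j=\{c_n:\pi_n\le j\},
  \qquad j=1,\dots,k,
\]
form a $k$-round reduction of both graphs. Indeed, the vertices in $F_j$ have
no siblings in $A_j$, and once they are fixed, $a_j$ has no children. Put
$R=\{a_{k+1},c_1,\dots,c_N\}$. For $\Sigma\in\PD_V$, let $\rho(\Sigma)$ be the
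coefficient of $X_{a_{k+1}}$ in the regression of $X_p$ on $X_R$ under
$\Sigma^{(k)}$.

\begin{proposition}\label{prop:word}
The graph $G_\pi$ is globally identifiable, and
\[
  \cM(G_\pi)=\{\Sigma\in\PD_V:\rho(\Sigma)=0\}.
\]
Write $\rho=f_\pi/h_\pi$ in lowest terms. Then
$\cI(G_\pi)=\langle f_\pi\rangle$, the polynomial $h_\pi$ has no zero in
$\PD_V$, and $\deg h_\pi\le\deg f_\pi$.
\end{proposition}

The equation $\rho=0$ says that $X_p$ and $X_{a_{k+1}}$ are independent given
$X_{c_1},\dots,X_{c_N}$ under $\Sigma^{(k)}$. It is thus a constraint of Verma
type, and it is equivalent to the vanishing of one minor of $\Sigma^{(k)}$.

\begin{proof}
Suppose that a set $W$ induces in $G_\pi^+$ a subgraph of the kind excluded in
Theorem~\ref{thm:DFS}. Then no vertex is isolated in its directed part or in
its bidirected part. If $W$ avoids $a_1,\dots,a_{j-1}$, it avoids all $c_n$
with $\pi_n\le j$, as they have no siblings in $W$. If moreover $j\le k$, it
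avoids $a_j$, which has no parents or children in $W$. By induction,
$W\subseteq\{a_{k+1},p\}$. These two vertices are not siblings, which is a
contradiction. So $G_\pi^+$ and its subgraph $G_\pi$ are globally identifiable.

In $G_\pi^+$ we have $\ns(i)=\pa(i)$ for every $i$. The matrix in
Theorem~\ref{thm:DFS} is therefore invertible, and every frame can be extended.
Hence every $\Sigma\in\PD_V$ equals $\phi_{G_\pi^+}(\Lambda,\Omega)$ for a
unique pair $(\Lambda,\Omega)$. After the $k$ rounds, the vertex $p$ has parent
set $R$, and its only sibling $a_k$ has no children. So $p$ has become
ancestral. Lemma~\ref{lem:tian} and \eqref{eq:ancestral} give
$\rho(\Sigma)=\lambda_{a_{k+1},p}$, which proves the description of
$\cM(G_\pi)$.

Next we follow the innovation $e_p-\beta$ at $p$ through the reduction. Let
$\Sigma'=\Sigma_{[p-1],[p-1]}$. Initially
$\beta=(\Sigma')^{-1}\Sigma_{[p-1],p}$. Fixing does not change $\beta$.
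Deleting a vertex $a_j$ replaces $\beta$ by its orthogonal projection onto the
span of the remaining unit vectors before $p$. The inner product used in this
projection depends only on $\Sigma'$. After $a_k$ has been deleted as well,
$\rho$ is the coordinate of $\beta$ at $a_{k+1}$. Thus $\rho$ is a linear form
in $\sigma_{1p},\dots,\sigma_{p-1,p}$ with coefficients in $\RR(\Sigma')$. It
equals $1$ if initially $\beta=e_{a_{k+1}}$, that is, if
$\sigma_{ip}=\sigma_{i,a_{k+1}}$ for all $i<p$. Consequently
\[
  f_\pi=\sum_{i<p}f_i\,\sigma_{ip},\qquad
  h_\pi=\sum_{i<p}f_i\,\sigma_{i,a_{k+1}}
  \qquad\text{with }f_i\in\RR[\Sigma'].
\]
This gives $\deg h_\pi\le\deg f_\pi$. A common factor of the $f_i$ would divide
both $f_\pi$ and $h_\pi$, so $f_\pi$ is irreducible. By Cramer's rule and
Theorem~\ref{thm:tian}, $\rho$ has some denominator without zeros in $\PD_V$,
and $h_\pi$ divides that denominator. So $\cM(G_\pi)$ is the zero set of
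$f_\pi$ in $\PD_V$.

Finally, let $g\in\cI(G_\pi)$ and choose $i$ with $f_i\ne0$. Division with
remainder gives $f_i^{\,e}g=g_1f_\pi+g_0$ for some $e\geq 0$, where $g_0$ does
not involve $\sigma_{ip}$. Take a positive definite matrix with
$f_i(\Sigma')\ne0$ and $\Sigma_{[p-1],p}=0$. If we perturb the entries other
than $\sigma_{ip}$ slightly and solve $f_\pi=0$ for $\sigma_{ip}$, we stay in
the model. Hence $g_0$ vanishes on an open set and is zero. Since $f_\pi$ is
irreducible and does not divide $f_i$, it divides $g$.
\end{proof}

\begin{remark}\label{rem:pad}
We may \emph{pad} $G_\pi$ with new vertices that have no directed edges and are
siblings of all other vertices. They are ancestral, they do not affect which
old vertices are ancestral, and they preserve global identifiability. They add
no orthogonality conditions to a frame. So the model is still the positive
definite zero set of $f_\pi$, and the last step of the proof shows that $f_\pi$
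still generates the vanishing ideal.
\end{remark}

\subsection{A continued fraction}

We now evaluate $\rho$ on noisy measurements of a Gaussian Markov chain.
Introduce an auxiliary vertex $a_0$, and let $(X_{a_0},\dots,X_{a_{k+1}})$ have
the tridiagonal inverse covariance matrix $\Theta$ with diagonal entries $3$
and adjacent entries $-1$. Choose integers $\mu_n$ with
$0\le\mu_n<\min(\pi_n,k)$, and put
\[
  X_{c_n}=X_{a_{\mu_n}}+\sqrt{\nu_n}\,\eta_n,\qquad X_p=X_{a_k}+\eta_0 .
\]
Here $\nu_n>0$, and the $\eta_n$ are standard normal and independent of each
other and of the chain. Let $\Sigma(\nu)\in\PD_V$ be the covariance matrix of
all variables except $X_{a_0}$. Its entries are affine functions of $\nu$.

For $0\le j\le k$ and $0\le n\le N$, define
\begin{gather}
  \xi_{j,n}=\sum_{i\le n:\ \mu_i=j}\frac1{\nu_i},\qquad
  T_{0,n}=3+\xi_{0,n},\notag\\
  T_{j,n}=3+\xi_{j,n}-\frac1{T_{j-1,n}}
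  +\sum_{i\le n:\ \pi_i=j}
  \Big(\frac1{T_{j-1,i}}-\frac1{T_{j-1,i-1}}\Big)\quad(j\ge1).
  \label{eq:recursion}
\end{gather}

\begin{lemma}\label{lem:fraction}
\leavevmode
\begin{enumerate}
\item[(i)] Each $T_{j,0}$ is a positive constant. For $n\geq1$ and all positive
$\nu$ we have $T_{j,n}\ge T_{j,n-1}$, with equality if $\pi_n\le j$.
\item[(ii)] We have $\rho(\Sigma(\nu))=1/T_{k,N}$.
\item[(iii)] In lowest terms, the numerator and the denominator of $T_{k,N}$
have degree at most $\deg f_\pi$. This remains true if some of the $\nu_n$ are
set to positive constants.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, let $\Sigma^{(0)}$ include $a_0$. Then every round $j$ first
deletes $a_{j-1}$ and then fixes the $c_i$ with $\pi_i=j$. Restrict
$\Sigma^{(j)}$ to $a_j,\dots,a_{k+1},c_1,\dots,c_n$, invert the restriction,
and let $P_{j,n}$ be the block of the inverse indexed by $a_j,\dots,a_{k+1}$.
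The joint density shows that
\[
  P_{0,n}=\Theta+\diag(\xi_{0,n},\dots,\xi_{k,n},0).
\]
Deleting $a_{j-1}$ replaces $P_{j-1,n}$ by the Schur complement $Q_{j,n}$ of
its first diagonal entry. By \eqref{eq:inverse}, the innovation at $c_i$
contributes $Q_{j,i}-Q_{j,i-1}$ to $Q_{j,n}$ for every $n\ge i$. Fixing $c_i$
removes this contribution. Hence
\begin{equation}\label{eq:blocks}
  P_{j,n}=Q_{j,n}-\sum_{i\le n:\ \pi_i=j}(Q_{j,i}-Q_{j,i-1}).
\end{equation}

We claim that $P_{j,n}$ is the trailing block of $P_{0,n}$ with its first
diagonal entry replaced by $T_{j,n}$. This holds for $j=0$. If it holds for
$j-1$, then $P_{j-1,n}$ is tridiagonal. So $Q_{j,n}$ is the trailing block of
$P_{0,n}$ with first diagonal entry $3+\xi_{j,n}-1/T_{j-1,n}$. If $\pi_i=j$,
then $\mu_i<j$. The matrix $Q_{j,i}-Q_{j,i-1}$ is then zero apart from its
first diagonal entry, which is $1/T_{j-1,i-1}-1/T_{j-1,i}$. Now
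\eqref{eq:blocks} gives the claim for $j$.

The matrix $P_{j,0}$ is positive definite and does not depend on $\nu$. By
\eqref{eq:inverse}, the difference $P_{j,n}-P_{j,n-1}$ is positive
semidefinite, and it is zero if $c_n\in F_j$. This proves (i).

The innovation at $p$ is $e_p-e_{a_k}$, and it does not change during the $k$
rounds. So $\rho$ is also the coefficient of $X_{a_{k+1}}$ in the regression of
$X_{a_k}$ on $X_R$ under $\Sigma^{(k)}$. The first row of $P_{k,N}$ is
$(T_{k,N},-1)$, so this coefficient is $1/T_{k,N}$. This proves (ii). Finally,
$T_{k,N}=h_\pi(\Sigma(\nu))/f_\pi(\Sigma(\nu))$ is a quotient of nonzero
polynomials in $\nu$ of degree at most $\deg f_\pi$, which gives (iii).
\end{proof}

\subsection{Doubling the degree with each non-ancestral vertex}

\begin{theorem}\label{thm:doubling}
Let $m\ge2$ and $p\ge2m+1$. There is a globally identifiable graph $G$ with $p$
vertices, exactly $m$ of them non-ancestral, such that $\cI(G)$ is generated by
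one nonzero polynomial of degree at least $2^{m-1}$. If $w\ge p$ and
$d<m/\log w-2$, then no nonzero element of $\cN_{d,w}$ vanishes on $\cM(G)$.
\end{theorem}

\begin{proof}
Take $k=m-1$ and $\pi=(1,2,\dots,m)$. Then $G_\pi$ is the graph of
Example~\ref{ex:stairs}, and we pad it to $p$ vertices. The vertices
$c_2,\dots,c_m$ and the last vertex of $G_\pi$ have $a_1$ as a sibling and as
an ancestor. All other vertices are ancestral.

Choose $\mu_n=\max(n-2,0)$, and set $\nu_n=1$ for $n\ge2$. Put
$\psi_j=T_{j,j+1}$. This is a rational function of $\nu_1$, with
$\psi_0=3+1/\nu_1$ and $\psi_k=T_{k,N}$.

Let $1\le j\le k$. Since $\mu_{j+1}=j-1$ and $\pi_{j+1}=j+1$, the recursion
\eqref{eq:recursion} gives $T_{l,j+1}=T_{l,j}$ for $l<j-1$, and then
$T_{j-1,j+1}=\psi_{j-1}+1$. Lemma~\ref{lem:fraction}(i) gives
$T_{j-1,j-1}=T_{j-1,0}$. Also $\xi_{j,j+1}=0$. Therefore
\[
  \psi_j=3-\frac1{\psi_{j-1}+1}+\frac1{\psi_{j-1}}-\frac1{T_{j-1,0}}
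  =\gamma_j+\frac1{\psi_{j-1}(\psi_{j-1}+1)}
\]
with a constant $\gamma_j$. The degree of a univariate rational function is the
larger of the degrees of its numerator and denominator in lowest terms, and it
is multiplicative under composition. So $\psi_k$ has degree $2^k$, and
Lemma~\ref{lem:fraction}(iii) gives $\deg f_\pi\ge2^{m-1}$.

If $\cN_{d,w}$ contains a nonzero multiple of $f_\pi$, then $pw^d\ge2^{m-1}$ by
\eqref{eq:degree}. Hence $d\ge(m-1-\log p)/\log w\ge m/\log w-2$.
\end{proof}

Let $\delta_w(p,m)$ be the maximum of $\dep_w(G)$ over all globally
identifiable graphs with $p$ vertices, at most $m$ of them non-ancestral.

\begin{corollary}\label{cor:rate}
For $w\ge p\ge2$ and $m<p/2$,
\[
  \frac m{\log w}-2\;\le\;\delta_w(p,m)\;\le\;
  (1+\varepsilon_w)\frac m{\log w}+12,
\]
where $\varepsilon_w$ depends only on $w$ and is $O(\log\log w/\log w)$ as
$w\to\infty$. For any function $m(p)\le p$, the sequence $\delta_p(p,m(p))$ is
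bounded if and only if $m(p)=O(\log p)$. Over all globally identifiable graphs
on $p$ vertices,
\begin{equation}\label{eq:all}
  \Big(\frac12-o(1)\Big)\frac p{\log p}\;\le\;\delta_p(p,p)\;\le\;
  (1+o(1))\frac p{\log p}.
\end{equation}
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:upper} we have $s=\log w-O(\log\log w)$, which gives the
upper bounds for every $m$. The lower bound is trivial for $m\le1$ and follows
from Theorem~\ref{thm:doubling} for $2\le m<p/2$. For $m\ge p/2$, use
$\delta_w(p,m)\ge\delta_w(p,\lfloor(p-1)/2\rfloor)$.
\end{proof}

\subsection{Every round needs a level}

If the number of rounds is fixed and the word is long, each round can multiply
the degree by a factor of order $p$. To achieve this, we interleave the
vertices that are fixed in a round with vertices that are never fixed. Let
$\pi$ and $\mu$ consist of $q$ repetitions of
\begin{equation}\label{eq:interleaved}
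  (1,k+1,\ 2,k+1,\ \dots,\ k,k+1)\quad\text{and}\quad
  (0,0,\ 1,1,\ \dots,\ k-1,k-1),
\end{equation}
respectively, so that $N=2kq$. The next lemma is proved in
Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
For these words, the denominator of $T_{k,N}$ in lowest terms has total degree
at least $2^k\binom{q+k}{k+1}$.
\end{lemma}

\begin{theorem}\label{thm:rounds}
For all $k,q\ge1$ there is a globally identifiable graph $G$ on $p=2kq+k+2$
vertices with the following properties.
\begin{enumerate}
\item[(i)] The model $\cM(G)$ is defined in $\PD_V$ by one conditional
independence in a $k$-round reduction, and hence by one element of
$\cN_{k,3p}$.
\item[(ii)] The ideal $\cI(G)$ is generated by one nonzero polynomial of degree
at least $2^k\binom{q+k}{k+1}$.
\end{enumerate}
If $k$ and the integer $C\ge1$ are fixed and $q$ is large enough, then no
nonzero element of $\cN_{k-1,Cp}$ vanishes on $\cM(G)$.
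\end{theorem}

\begin{proof}
Take $G=G_\pi$ with $\pi$ as in \eqref{eq:interleaved}. Part (i) follows from
Proposition~\ref{prop:word} and Theorem~\ref{thm:tian}. Part (ii) follows from
Proposition~\ref{prop:word} and Lemmas~\ref{lem:fraction}(iii)
and~\ref{lem:count}. The bound in (ii) grows like $q^{k+1}$, whereas the
elements of $\cN_{k-1,Cp}$ have degree at most $C^{k-1}p^k=O(q^k)$.
\end{proof}

\begin{corollary}\label{cor:strict}
For every $k\ge1$ there is a globally identifiable graph $G$, on some number
$p$ of vertices, with $\dep_p(G)=k$.
\end{corollary}

\begin{proof}
Pad the graph of Theorem~\ref{thm:rounds} to three times its size. The
determinant in part (i) then has width at most the new number of vertices. The
generator of the ideal is unchanged, and polynomials of depth at most $k-1$
still have degree $O(q^k)$. So the depth is $k$ for large $q$.
\end{proof}

\begin{remark}
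Inequalities do not circumvent the lower bounds. Suppose that one of these
models is described by a Boolean combination of sign conditions on finitely
many nonzero polynomials. If none of them were divisible by $f_\pi$, their
product would be nonzero at some point of the model. All signs would be
constant near that point, so the model would contain an open set. This is
impossible for a hypersurface. Hence one of the polynomials has degree at least
$\deg f_\pi$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsubsection*{Depth and width}

For globally identifiable graphs, the description in \cite[Theorem 3.7]{DRW}
extends at bounded depth and width $p$ to logarithmically many non-ancestral
vertices, and no further. Polynomial width changes only the constant factor. At
the other extreme, a nonzero determinant with entries $\sigma_{ij}$ and $0$, as
in \cite{vOD}, needs order at least $2^{m-1}$ to vanish on the model of
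Example~\ref{ex:stairs}, however it is constructed. When more than half of the
vertices may be non-ancestral, our bounds differ by a factor of up to two.

\begin{problem}
Does $\delta_p(p,p)\log p/p$ converge? If so, where does its limit lie in the
interval $[1/2,1]$ given by \eqref{eq:all}?
\end{problem}

\subsubsection*{Other notions of nesting}

Problem 7.1 of \cite{DRW} asks for a notion of recursive nesting in which rows
and columns correspond to sets of vertices. Our lower bounds use only
\eqref{eq:degree}, so they apply to every such notion. Our upper bounds are for
Definition~\ref{def:nested}, which limits the order of the matrices and nothing
else. We have not shown that the determinants in Sections~\ref{sec:upper}
and~\ref{sec:tian} factor into restricted trek polynomials as in
\cite[Section 5]{DRW}.

\begin{problem}
Can the depth in Theorem~\ref{thm:upper} be attained by determinants that admit
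such a factorization? Can the width $3p$ in Theorem~\ref{thm:tian} be lowered
to $p$ without adding levels?
\end{problem}

\appendix

\section{Proof of Lemma~\ref{lem:unroll}}
\label{app:unroll}

The assertion is a polynomial identity in the entries of the $M_r$ and $Z_r$,
so we may assume that each $M_r$ is a real matrix of full row rank. Let
$\Gamma_r$ be a square matrix whose first $n_r$ rows form a left inverse of
$M_r^T$ and whose last row is $\kappa(M_r)^T$. For every vector $y$,
\[
  \Gamma_r\begin{pmatrix}M_r^T&y\end{pmatrix}
  =\begin{pmatrix}I&*\\0&\kappa(M_r)^Ty\end{pmatrix}
  \quad\text{and}\quad
  \det\begin{pmatrix}M_r^T&y\end{pmatrix}=\kappa(M_r)^Ty .
\]
Since $\kappa(M_r)\ne0$, we obtain $\det\Gamma_r=1$.

Let $x\in\RR^{t+1}$. Append the row $(x^T,0)$ to $M$, and multiply the $r$th
block row by $\Gamma_r$ for each $r$. The multiplication does not change the
determinant, and it turns all columns after the first $t+1$ into distinct unit
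vectors. Expanding along these columns leaves the rows $\kappa(M_r)^TZ_r$ and
$x^T$. Hence
\[
  \kappa(M)^T\begin{pmatrix}x\\0\end{pmatrix}=\pm\,\kappa(M')^Tx,
\]
with a sign that depends only on the positions of the unit vectors.\qed

\section{Proof of Lemma~\ref{lem:count}}
\label{app:count}

Say that the position $i$ and the variable $\nu_i$ have \emph{type} $\mu_i$.
Write $\num T$ and $\den T$ for the numerator and denominator of
$T\in\RR(\nu)$ in lowest terms. By \eqref{eq:recursion}, the function
$T_{j,n}-\xi_{j,n}$ involves only variables of type less than $j$. We need two
facts.

First, $T_{j,n}\ge T_{j,0}>0$ on the positive orthant by
Lemma~\ref{lem:fraction}(i). Going to infinity along a generic ray gives
\begin{equation}\label{eq:numden}
  \deg\num T_{j,n}\ge\deg\den T_{j,n}.
\end{equation}

Second, suppose that $\nu_i$ occurs in $\xi_{j,n}$. Then
$T_{j,n}=1/\nu_i+\alpha/\beta$ with coprime polynomials $\alpha$ and $\beta$
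that do not involve $\nu_i$. Letting $\nu_i\to\infty$ shows that $\alpha\ne0$.
Hence $\num T_{j,n}=\beta+\nu_i\alpha$. This polynomial has degree one in
$\nu_i$ and coprime coefficients, so it is irreducible. Thus $\num T_{j,n}$
involves exactly those variables of type $j$ that occur in $\xi_{j,n}$, and it
is irreducible if there is at least one of them.

For $1\le j\le k$ and $1\le r\le q$, let $n(j,r)=2k(r-1)+2j$. The positions of
type $j-1$ come in the pairs $\{n(j,r)-1,\,n(j,r)\}$, and $\pi_i=j$ exactly
when $i$ is the first position of such a pair. Also put $n(0,r)=2k(r-1)+1$. We
prove by induction on $j$ that
\begin{equation}\label{eq:count}
  \deg\den T_{j,n}\ge2^j\binom{r+j}{j+1}\qquad\text{for all }n\ge n(j,r).
\end{equation}
The lemma is the case $j=k$, $r=q$, $n=N$.

For $j=0$, the denominator is the product of the variables in $\xi_{0,n}$, and
there are at least $2r-1\ge r$ of them.

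Let $j\ge1$. The bound increases with $r$, so we may take $r$ maximal with
$n(j,r)\le n$. If $\pi_n=j$, the two terms $\pm1/T_{j-1,n}$ in
\eqref{eq:recursion} cancel. In either case the recursion takes the form
\begin{equation}\label{eq:alternating}
  T_{j,n}=3+\xi_{j,n}+\sum_{e=0}^{2r}\frac{(-1)^{e+1}}{T_{j-1,i_e}} .
\end{equation}
Here $i_{2b-2}=n(j,b)-2$ and $i_{2b-1}=n(j,b)-1$ for $1\le b\le r$, while
$i_{2r}$ equals $n-1$ if $\pi_n=j$ and $n$ otherwise. Exactly $e$ of the
positions up to $i_e$ have type $j-1$. For $e\ge1$ we also have
$i_e\ge n(j-1,\lceil e/2\rceil)$.

Let $g_e=\num T_{j-1,i_e}$. By the second fact, $g_e$ involves exactly $e$
variables of type $j-1$, and it is irreducible for $e\ge1$. The denominator of
$\xi_{j,n}$ involves no variable of type $j-1$. So $g_1,\dots,g_{2r}$ are
pairwise coprime, and each divides the denominator of exactly one summand in
\eqref{eq:alternating}. Their product therefore divides $\den T_{j,n}$. By
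\eqref{eq:numden} and the induction hypothesis,
\[
  \deg\den T_{j,n}\;\ge\;\sum_{e=1}^{2r}\deg g_e
  \;\ge\;2\sum_{b=1}^r2^{j-1}\binom{b+j-1}{j}
  \;=\;2^j\binom{r+j}{j+1}.
\]
This proves \eqref{eq:count}.\qed

\end{document}
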